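# A short convergence proof for general viscosity approximation of quasi-nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of strong convergence for the viscosity method of Liu, Chen and Xiao,
$$x_{n+1}=\alpha_nf(x_n)+(I-\alpha_n\mu F)\bigl(\beta_nx_n+(1-\beta_n)Tx_n\bigr),$$
in a real Hilbert space. Here $T$ is quasi-nonexpansive with $I-T$ demiclosed at $0$, $F$ is Lipschitz and $\eta$-strongly monotone, $f$ is $\theta$-Lipschitz with $\theta<\mu\eta$, and $\alpha_n,\beta_n\in(0,1)$. The published theorem needs a correction: we show by an example that it is false under its hypothesis $\limsup\beta_n(1-\beta_n)>0$. We prove convergence when $\sum\alpha_n=\infty$ and $\alpha_n=o(\beta_n(1-\beta_n))$. This contains the published statement with $\liminf$ in place of $\limsup$, and $o$ cannot be replaced by $O$. The proof uses no preliminary bound on the iterates, no division into cases, and no auxiliary lemma on real sequences.

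**MSC:** 47H09; 47J25

**Keywords:** Viscosity approximation methods; Quasi-nonexpansive mappings; Variational inequalities; Split equality problems

## 1 Introduction

Throughout, $H$ is a real Hilbert space. A mapping $T:H\to H$ is *quasi-nonexpansive* if its fixed point set $\operatorname{Fix}(T)$ is nonempty and $\|Tx-z\|\le\|x-z\|$ whenever $x\in H$ and $z\in\operatorname{Fix}(T)$.

Viscosity approximation goes back to Moudafi [1], who combined a nonexpansive mapping $T$ with a contraction $f$ through
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Tx_n. \tag{1.1}$$

In [2], Maingé treated quasi-nonexpansive mappings with $I-T$ demiclosed at $0$, replacing $T$ in (1.1) by a fixed average of $I$ and $T$. Tian and Jin [3] added a Lipschitz, strongly monotone operator $F$. Further results in this direction appear in [4–6].

In [7], Liu, Chen and Xiao let the average vary:
$$\begin{aligned} v_n&=\beta_nx_n+(1-\beta_n)Tx_n,\\ x_{n+1}&=\alpha_nf(x_n)+(I-\alpha_n\mu F)v_n. \end{aligned}\tag{1.2}$$
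They take $F$ to be $L$-Lipschitz and $\eta$-strongly monotone, $f$ to be a $\theta$-contraction, and
$$0<\mu<2\eta/L^2,\qquad 0<\theta<\mu\bigl(\eta-\tfrac12\mu L^2\bigr). \tag{1.3}$$
Their sequences $\{\alpha_n\},\{\beta_n\}\subset(0,1)$ satisfy

(i) $\lim_{n\to\infty}\alpha_n=0$;

(ii) $\sum_{n=0}^\infty\alpha_n=\infty$;

(iii) $\limsup_{n\to\infty}\beta_n(1-\beta_n)>0$.

For quasi-nonexpansive $T$ with $I-T$ demiclosed at $0$, their Theorem 3.1 asserts that $\{x_n\}$ converges strongly to the unique $p\in\operatorname{Fix}(T)$ such that
$$\langle\mu F(p)-f(p),z-p\rangle\ge0,\quad\forall z\in\operatorname{Fix}(T). \tag{1.4}$$

**As printed, this assertion is false** (Example 3.3). The derivation of (3.8) in [7] passes from $\beta_n(1-\beta_n)\|x_n-Tx_n\|^2\to0$ to $\|x_n-Tx_n\|\to0$, which (iii) does not justify. The natural repair is

(iii′) $\liminf_{n\to\infty}\beta_n(1-\beta_n)>0$.

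We prove the repaired theorem in full, under weaker assumptions. Conditions (i) and (iii′) are replaced by $\alpha_n=o(\beta_n(1-\beta_n))$, and (1.3) is replaced by $0\le\theta<\mu\eta$.

The direct proofs known to us for results of this type begin by bounding the iterates and end with a lemma on real sequences. In [7], the bound comes from a contraction estimate for $I-\alpha_n\mu F$, and the proof then splits into two cases and uses the lemmas of Xu [8] and Maingé [9]. Shorter arguments move the case analysis into a stronger lemma, such as those of Saejung and Yotkaew [10] and He and Yang [11]; see [12, Lemma 3.1] for a recent relative. Aoyama's short proofs for Halpern iterations [6] proceed by reduction to earlier convergence theorems.

Two earlier ideas are closest to ours. The first, which we recall from [13, 14], is to divide the negative residual term by $\alpha_n$ and include it in the error term of Xu's lemma. This avoids the two cases but retains the boundedness step and that lemma. The second, familiar from proof mining [15, 16], is that on a bounded set, approximate fixed points approximately satisfy the limiting variational inequality.

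Our simplification is to turn the second idea into one inequality valid on the whole space (Lemma 2.2). Its quadratic terms are absorbed by strong monotonicity and by averaging. Convergence then follows from a single expansion of $\|x_{n+1}-p\|^2$, with no contraction estimate for $I-\alpha_n\mu F$, no boundedness step, and none of the sequence lemmas above. The complete proof consists of Lemmas 2.1 and 2.2 and Theorem 3.1. Sections 4 and 5 record consequences for split equality problems.

## 2 Preliminaries

Strong and weak convergence are written $\to$ and $\rightharpoonup$, and $[x,y]$ is the segment joining $x$ and $y$. We use the following terms.

1. $I-T$ is *demiclosed at $0$* if $y_k\rightharpoonup y$ and $y_k-Ty_k\to0$ imply $Ty=y$.
2. $B:H\to H$ is *$\kappa$-strongly monotone*, where $\kappa>0$, if $\langle Bx-By,x-y\rangle\ge\kappa\|x-y\|^2$ for all $x,y\in H$.
3. $S:H\to H$ is *firmly nonexpansive* if $\|Sx-Sy\|^2\le\|x-y\|^2-\|(I-S)x-(I-S)y\|^2$ for all $x,y\in H$.

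For $x,y\in H$ and $t\in\mathbb R$,
$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2. \tag{2.1}$$

The first lemma is classical and serves only to define the limit.

**Lemma 2.1** *Let $T:H\to H$ be quasi-nonexpansive, and let $B:H\to H$ be $\ell$-Lipschitz and $\kappa$-strongly monotone. Exactly one $p\in\operatorname{Fix}(T)$ satisfies $\langle Bp,z-p\rangle\ge0$ for all $z\in\operatorname{Fix}(T)$.*

*Proof* A point $z$ is fixed if and only if $\|Tx-z\|^2\le\|x-z\|^2$ for every $x$; for the converse, take $x=z$. These inequalities are affine in $z$, so $\operatorname{Fix}(T)$ is closed and convex. Let $P$ be the metric projection onto it and put $t=\kappa/\ell^2$. The required points are the fixed points of $P(I-tB)$. This mapping is a contraction, since $P$ is nonexpansive and
$$\|(I-tB)x-(I-tB)y\|^2\le(1-\kappa^2/\ell^2)\|x-y\|^2.$$
Banach's theorem gives the conclusion. □

**Lemma 2.2** *Let $T:H\to H$ be quasi-nonexpansive with $I-T$ demiclosed at $0$. Let $p\in\operatorname{Fix}(T)$ and $u\in H$ satisfy $\langle u,z-p\rangle\le0$ for all $z\in\operatorname{Fix}(T)$. For every $\varepsilon>0$ there is $K>0$ such that*
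$$\langle u,v-p\rangle\le\varepsilon\bigl(1+\|x-p\|^2\bigr)+K\|x-Tx\|^2,\quad\forall x\in H,\ \forall v\in[x,Tx]. \tag{2.2}$$

*Proof* Otherwise, for each integer $k\ge1$ there are $y_k\in H$ and $z_k\in[y_k,Ty_k]$ with
$$\varepsilon\bigl(1+\|y_k-p\|^2\bigr)+k\|y_k-Ty_k\|^2<\langle u,z_k-p\rangle\le\|u\|\,\|y_k-p\|.$$
The last inequality holds because $\|Ty_k-p\|\le\|y_k-p\|$. Comparing the outer terms gives $\|y_k-p\|\le\|u\|/\varepsilon$, and then $y_k-Ty_k\to0$. Hence a subsequence of $\{y_k\}$ converges weakly to some $y\in\operatorname{Fix}(T)$. Along it $z_k\rightharpoonup y$ as well, so $\varepsilon\le\langle u,y-p\rangle\le0$, a contradiction. □

## 3 General viscosity approximation for quasi-nonexpansive mappings

From now on, $F:H\to H$ is $L$-Lipschitz and $\eta$-strongly monotone, $f:H\to H$ is $\theta$-Lipschitz, and $0\le\theta<\mu\eta$. These assumptions hold under (1.3). We put
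$$\kappa=\mu\eta-\theta>0,\qquad \ell=\mu L+\theta.$$

**Theorem 3.1** *Let $T:H\to H$ be quasi-nonexpansive with $I-T$ demiclosed at $0$. Let $\{\alpha_n\},\{\beta_n\}\subset(0,1)$ satisfy*

(C1) $\sum_{n=0}^\infty\alpha_n=\infty$;

(C2) $\lim_{n\to\infty}\dfrac{\alpha_n}{\beta_n(1-\beta_n)}=0$.

*Then (1.4) has a unique solution $p\in\operatorname{Fix}(T)$, and for every $x_0\in H$ the sequence (1.2) converges strongly to $p$. In particular, this holds under* (i), (ii) *and* (iii′).

*Proof* The operator $\mu F-f$ is $\ell$-Lipschitz and $\kappa$-strongly monotone, so Lemma 2.1 provides $p$. Set
$$u=f(p)-\mu F(p),\quad d_n=\|x_n-p\|,\quad r_n=\|x_n-Tx_n\|,\quad b_n=\beta_n(1-\beta_n).$$

Step 1. An estimate for one iteration.

By (2.1) and quasi-nonexpansiveness,
$$\|v_n-p\|^2\le d_n^2-b_nr_n^2. \tag{3.1}$$
We have $x_{n+1}=v_n-\alpha_nw_n$, where
$$w_n=\mu\bigl(F(v_n)-F(p)\bigr)-\bigl(f(x_n)-f(p)\bigr)-u.$$
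Since $\|v_n-p\|\le d_n$, it follows that
$$\langle w_n,v_n-p\rangle\ge\mu\eta\|v_n-p\|^2-\theta d_n^2-\langle u,v_n-p\rangle$$
and $\|w_n\|^2\le(\|u\|+\ell d_n)^2\le M(1+d_n^2)$, where $M=\|u\|^2+\ell^2$. Expanding $\|v_n-p-\alpha_nw_n\|^2$ therefore gives
$$d_{n+1}^2\le(1-2\mu\eta\alpha_n)\|v_n-p\|^2+2\theta\alpha_nd_n^2+2\alpha_n\langle u,v_n-p\rangle+M\alpha_n^2(1+d_n^2). \tag{3.2}$$

Step 2. $d_n\to0$.

Fix $\varepsilon\in(0,\kappa/3)$. By (1.4), Lemma 2.2 applies to $p$ and $u$ and gives a constant $K$. By (C2) and $b_n\le1/4$, there is $N$ such that for $n\ge N$,
$$4\mu\eta\alpha_n\le1,\qquad M\alpha_n\le\varepsilon,\qquad 4K\alpha_n\le b_n.$$
For these $n$, inserting (3.1) and (2.2) into (3.2) yields
$$\begin{aligned} d_{n+1}^2&\le(1-2\kappa\alpha_n)d_n^2+\bigl(2K\alpha_n-\tfrac12b_n\bigr)r_n^2+3\varepsilon\alpha_n(1+d_n^2)\\ &\le(1-\kappa\alpha_n)d_n^2+3\varepsilon\alpha_n. \end{aligned}$$
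Subtracting $3\varepsilon/\kappa$ from both sides and iterating, we obtain
$$d_n^2-\frac{3\varepsilon}{\kappa}\le\Bigl(d_N^2-\frac{3\varepsilon}{\kappa}\Bigr)\prod_{k=N}^{n-1}(1-\kappa\alpha_k),\quad n>N.$$
The product tends to $0$ by (C1). Thus $\limsup d_n^2\le3\varepsilon/\kappa$, and $\varepsilon$ can be taken arbitrarily small. □

We recover [7, Corollary 3.2] as follows.

**Corollary 3.2** *Let $S:H\to H$ have a fixed point, with $I-S$ demiclosed at $0$. Suppose that for some $\rho>0$,*
$$\|Sx-z\|^2\le\|x-z\|^2-\rho\|Sx-x\|^2,\quad\forall x\in H,\ \forall z\in\operatorname{Fix}(S).$$
*If $\{\alpha_n\}\subset(0,1)$ satisfies* (i) *and* (ii), *then every sequence*
$$x_{n+1}=\alpha_nf(x_n)+(I-\alpha_n\mu F)Sx_n$$
*converges strongly to the unique solution of (1.4) with $\operatorname{Fix}(S)$ in place of $\operatorname{Fix}(T)$.*

*Proof* Put $T=(1+\rho)S-\rho I$. Then $I-T=(1+\rho)(I-S)$, so $\operatorname{Fix}(T)=\operatorname{Fix}(S)$ and $I-T$ is demiclosed at $0$. Identity (2.1) with $t=1+\rho$ shows that $T$ is quasi-nonexpansive. Apply Theorem 3.1 with $\beta_n=\rho/(1+\rho)$, for which $v_n=Sx_n$. □

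S. Wang [17] observed that a modified Halpern iteration can fail when the weight of $x_n$ tends to $1$. The same effect, over long blocks of indices, refutes the printed form of [7, Theorem 3.1].

**Example 3.3** Take $H=\mathbb R$, $T=0$, $F=I$, $f\equiv1$, $\mu=L=\eta=1$ and $\theta=1/4$. Then $T$ is quasi-nonexpansive, $I-T$ is demiclosed at $0$, (1.3) holds, and $p=0$. Let $x_0=0$ and
$$\alpha_n=\frac1{n+2},\qquad \beta_n=\begin{cases}1/2,&n\in\{1,2,4,8,\dots\},\\ 1-\alpha_n,&\text{otherwise}.\end{cases}$$
Conditions (i), (ii) and (iii) hold. All iterates are nonnegative, and if $n$ is not a power of $2$, then
$$x_{n+1}=\alpha_n+(1-\alpha_n)^2x_n\ge x_n+\alpha_n(1-2x_n).$$
Suppose that $x_n\to0$. Then $x_n\le1/4$ eventually, so for large $k$,
$$x_{2^{k+1}}\ge\frac12\sum_{2^k<n<2^{k+1}}\frac1{n+2}\ge\frac{2^k-1}{2(2^{k+1}+1)}.$$
The right side tends to $1/4$, a contradiction. Hence $\{x_n\}$ does not converge to $p$.

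In this example $\alpha_n\le2\beta_n(1-\beta_n)$ for every $n$. So (C2) cannot be weakened to boundedness of the quotient, even when (i) and (iii) are assumed as well.

## 4 Split equality fixed point problems

We turn to the split equality problem of Moudafi and Al-Shemas [18], in the form considered in [7]. Let $H_1,H_2,H_3$ be real Hilbert spaces and $H=H_1\times H_2$. For $i=1,2$, assume that

1. $A_i:H_i\to H_3$ is bounded and linear;
2. $T_i:H_i\to H_i$ is quasi-nonexpansive with $I-T_i$ demiclosed at $0$;
3. $S_i:H_i\to H_i$ is firmly nonexpansive.

For $x=(x^1,x^2)\in H$, put
$$Tx=(T_1x^1,T_2x^2),\qquad Sx=(S_1x^1,S_2x^2),\qquad Gx=A_1x^1-A_2x^2.$$
The mappings $T$ and $S$ inherit properties 2 and 3. The solution set is $\Gamma=\operatorname{Fix}(T)\cap\operatorname{Fix}(S)\cap\ker G$.

**Theorem 4.1** *Assume that $\Gamma\ne\emptyset$, $\lambda>0$ and $\lambda\|G\|^2<2$. Let $f,F,\mu$ be as in Sect. 3, and let $\{\alpha_n\},\{\beta_n\}\subset(0,1)$ satisfy* (C1) *and* (C2). *Then every sequence*
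$$\begin{aligned} v_n&=\beta_nx_n+(1-\beta_n)TS(I-\lambda G^*G)x_n,\\ x_{n+1}&=\alpha_nf(x_n)+(I-\alpha_n\mu F)v_n \end{aligned}\tag{4.1}$$
*converges strongly to the unique $p\in\Gamma$ with $\langle\mu F(p)-f(p),z-p\rangle\ge0$ for all $z\in\Gamma$.*

*Proof* We use the standard argument for compositions; compare [19]. Put $U=I-\lambda G^*G$, $R=TSU$ and $c=\lambda(2-\lambda\|G\|^2)>0$. For $q\in\Gamma$, expansion gives $\|Ux-q\|^2\le\|x-q\|^2-c\|Gx\|^2$. Hence
$$\|Rx-q\|^2\le\|SUx-q\|^2\le\|x-q\|^2-c\|Gx\|^2-\|SUx-Ux\|^2. \tag{4.2}$$

Let $y_k\rightharpoonup y$ and $y_k-Ry_k\to0$. Since $\{y_k\}$ is bounded, (4.2) gives $Gy_k\to0$ and $SUy_k-Uy_k\to0$. Thus $Gy=0$, both $Uy_k-y_k$ and $SUy_k-y_k$ tend to $0$, and $T(SUy_k)-SUy_k\to0$. Demiclosedness of $I-T$ gives $Ty=y$. Browder's principle states that $I-S$ is demiclosed at $0$ for every nonexpansive $S:H\to H$ [20, Chap. 4], so $Sy=y$. Therefore $y\in\Gamma$.

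Taking constant sequences shows that $\operatorname{Fix}(R)\subset\Gamma$, and the reverse inclusion is clear. So $I-R$ is demiclosed at $0$, and $R$ is quasi-nonexpansive by (4.2). Apply Theorem 3.1 to $R$. □

With $S=I$ this contains [7, Theorem 4.2], and with general $S$ it contains [7, Theorem 5.1], in both cases with (iii) corrected to (iii′).

## 5 Applications

Let $\mathcal M_i$ be maximal monotone on $H_i$, and let $r>0$. The resolvent $S_i=(I+r\mathcal M_i)^{-1}$ is defined everywhere and firmly nonexpansive, and its fixed point set is $\mathcal M_i^{-1}(0)$ [20, Chap. 23]. Under the hypotheses of Theorem 4.1, the iteration (4.1) therefore converges strongly to a solution of the split equality null point and fixed point problem
$$x^i\in\operatorname{Fix}(T_i)\cap\mathcal M_i^{-1}(0)\quad(i=1,2),\qquad A_1x^1=A_2x^2.$$
In particular, one may take $\mathcal M_i=\partial g_i$ with $g_i$ proper, convex and lower semicontinuous. Then $\mathcal M_i^{-1}(0)$ is the set of minimizers of $g_i$. These two choices give Theorems 5.2 and 5.3 of [7], again with (iii) corrected to (iii′).
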